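# Network topology and the price of collusion in two-terminal mixed routing games

Claude

*Autonomous unpublished manuscript*

**Abstract**

When part of the traffic on a network passes from individual users (Wardrop players) to group users (Nash players), the total cost may rise. We study this effect when all users share one origin and one destination. For affine link costs and any number of group users, the total cost rises by a factor of at most 17/16. On every acyclic network the worst factor is exactly 1 or exactly 17/16. It is 1 precisely when the network is a series composition of ladders with series-parallel rungs. For convex costs and one group user, the same class consists of exactly those acyclic networks on which the total cost never rises. Finally, for strictly increasing convex costs and one group user, we characterize the acyclic networks on which the total cost is always nonincreasing in that user's market share. They are the series compositions of ladders with at most three rungs.

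**Keywords:** mixed equilibrium, Wardrop equilibrium, price of collusion, market power, network topology

## 1 Introduction

Road, freight and communication networks often carry both small users, who take costs as given, and large operators, who route many jobs at once. The resulting mixed equilibrium was introduced by Harker [8] and given a time-dependent formulation by Scrimali [13]. The example in [13] shows a price-taker doing better than a player with market power, and that paper asks for a closer study of such paradoxes.

A large operator internalizes part of the congestion it causes, so one expects it to improve the traffic. This can fail, as Catoni and Pallottino [4] and Battifarano and Qian [1] showed for several origin-destination pairs, and Cominetti, Correa and Stier-Moses [5] for a single pair. Following Hayrapetyan, Tardos and Wexler [9], the loss is measured by the *price of collusion*

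$$\sup\ \frac{\text{total cost at a mixed equilibrium}}{\text{total cost at a Wardrop equilibrium}} .$$

For a single pair and convex costs, this ratio is 1 on parallel links [9] and, by Bhaskar, Fleischer and Huang [3], on series-parallel networks. Huang [10] treats affine instances whose optimal flows grow with the demand. For general networks and unequal shares, the published upper bounds known to us come from the price of anarchy. For affine costs they give 3/2 (see [5, 12]), and no bound of that kind can go below 4/3.

For one operator on parallel links, Wan [16] and Toso, Parise, Frasca and Kibangou [14] prove that the total cost is nonincreasing in the operator's share. The extension to other two-terminal networks is posed as an open question in [14].

This paper contributes three results, all for a single origin-destination pair.

1. For affine costs and any number of group users, the price of collusion is exactly 17/16. We also compute it for each acyclic network: it is 1 on *chains of ladders* (Definition 2) and 17/16 on all the others.

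2. For convex costs and one group user, neither class of users loses from market power on a chain of ladders. On every other acyclic network, both the total cost and the group user's own cost can rise by an arbitrarily large factor.

3. For strictly increasing convex costs and one group user, we answer the question of [14] for acyclic networks. Monotonicity in the market share is guaranteed exactly on chains of ladders with at most three rungs each.

Neither boundary is the series-parallel one, which governs the Braess paradox [11]. The Braess network itself is a ladder with three rungs.

Section 2 presents the model, and Section 3 describes ladders through excluded minors. Section 4 determines the price of collusion, and Section 5 treats monotonicity. Section 6 contains the examples used for the lower bounds, and Section 7 concludes.

## 2 Mixed network equilibrium

A *network* is a finite directed multigraph with an origin $s$ and a destination $t$, in which every link lies on a simple path from $s$ to $t$. The total demand is normalized to 1, and $K$ denotes the convex hull of the link incidence vectors of these paths. Each link $e$ has a cost function $c_e$ that is nonnegative, nondecreasing, convex and continuously differentiable.

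Class $0$ consists of the individual users, and classes $1,\dots,N$ are the group users. Class $i$ controls a share $\alpha_i$ of the demand and ships a flow $x^i\in\alpha_iK$. The total flow is $g=\sum_ix^i$, and the total cost is $C(g)=c(g)\cdot g$. Group user $i$ minimizes $c(g)\cdot x^i$. The link costs perceived by the classes are therefore

$$m^0_e=c_e(g_e),\qquad m^i_e=c_e(g_e)+x^i_ec_e'(g_e)\quad(i\ge1).$$

**Definition 1** *The profile $(x^0,\dots,x^N)$ is a mixed equilibrium if*

$$m^i\cdot(v-x^i)\ge0\qquad\forall v\in\alpha_iK,\quad i=0,\dots,N.\tag{1}$$

A solution exists by continuity and compactness. When $\alpha_0=1$ it is a Wardrop equilibrium, denoted by $f$. The number $\lambda^*=C(f)$ is the same for all Wardrop equilibria.

In an acyclic network, let $\pi^i$ be the vector of $m^i$-distances from $s$. Condition (1) says that the nonnegative *reduced cost* $m^i_e-\pi^i_{\mathrm{head}(e)}+\pi^i_{\mathrm{tail}(e)}$ vanishes whenever $x^i_e>0$. Hence every path *used* by class $i$, meaning that $x^i$ is positive on all its links, is $m^i$-shortest. An equilibrium restricts to an equilibrium of any subnetwork attached to the rest only at its two terminals.

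**Remark 1** For affine costs $c_e(z)=a_ez+b_e$ we write $\langle u,v\rangle=\sum_ea_eu_ev_e$ and $|u|^2=\langle u,u\rangle$. The equilibria are the minimizers of the convex function

$$b\cdot g+\tfrac12|g|^2+\tfrac12\sum_{i\ge1}|x^i|^2$$

(see [5]). Each term is constant on the set of minimizers. Thus the equilibrium value of $C(g)=b\cdot g+|g|^2$ is unique and, by compactness, continuous in $(a,b)$. If all slopes are positive, the link flows are unique.

**Remark 2** Consider the time-dependent model of [13] with one origin-destination pair, unit service rates and no path capacities. At almost every time, a solution satisfies (1) for the demands it induces. Theorems 3–5 then hold at almost every time, the benchmark being the Wardrop equilibrium with the same total demand.

## 3 Ladder networks

A network is *series-parallel* if it is built from single links by series and parallel compositions. The *Wheatstone network* has links $sv,sw,vw,vt,wt$. We recall the following result (see [7, 15]).

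**Theorem 1** *An acyclic network is series-parallel if and only if it contains no subdivision of the Wheatstone network, with any terminals.*

**Definition 2** *A ladder with $n+1$ rungs consists of*

- *a directed path $U$ from $u_0=s$ through $u_1,u_2,\dots$ to $u_n$;*
- *a directed path $V$, disjoint from $U$, from $v_0$ through $v_1,v_2,\dots$ to $v_n=t$;*
- *series-parallel networks $H_j$ from $u_j$ to $v_j$, $j=0,\dots,n$, called rungs, which meet the rest only at their terminals.*

*The segments $U_i$ from $u_{i-1}$ to $u_i$ and $V_i$ from $v_{i-1}$ to $v_i$ may be trivial, that is, have no links. A chain of ladders is a series composition of ladders.*

```
s = u0 ---> u1 ---> ... ---> un
    |H0     |H1              |Hn
    v       v                v
    v0 ---> v1 ---> ... ---> vn = t
```

Figure 1: A ladder

Each path crosses exactly one rung. *Route* $j$ follows $U_1,\dots,U_j$, then a path of $H_j$, then $V_{j+1},\dots,V_n$.

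A ladder with at most two rungs is series-parallel. Represent any other ladder with $n\ge2$ as small as possible. Then $U_1$, $V_n$ and at least one of $U_i,V_i$ for each $i$ are nontrivial, since otherwise two rungs could be merged. We also absorb $V_1$ into $H_0$ and $U_n$ into $H_n$, so that $v_0=v_1$ and $u_{n-1}=u_n$. We call this the *normal form*.

A *minor* is obtained by passing to a subnetwork with the same terminals, and by contracting links that are the only link entering their head or the only link leaving their tail. Such contractions preserve the set of paths. We need three minors.

- $F_1$ is the Wheatstone network with an extra link $st$.
- $F_2$ is the Wheatstone network with the link $sv$ doubled.
- $F_3$ is the ladder with four single-link rungs in which $U_1,V_2,V_3$ are single links and the other segments are trivial.

The *reverse* of a network is obtained by reversing all links and exchanging $s$ and $t$. This operation preserves ladders and equilibria.

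**Theorem 2** *Let $G$ be acyclic.*

*(i) If $G$ is not a chain of ladders, then $G$ or its reverse has $F_1$ or $F_2$ as a minor.*

*(ii) If $G$ is not a chain of ladders with at most three rungs each, then $G$ or its reverse has $F_1$, $F_2$ or $F_3$ as a minor.*

Proof. We use the following criterion. Suppose that an out-tree rooted at $s$ is joined to a disjoint in-tree rooted at $t$ by four internally disjoint paths, giving four routes. Let $e$ belong to the out-tree and $e'$ to the in-tree. If the routes contain, respectively, both links, only $e$, only $e'$ and neither, we say that $e$ and $e'$ *cross*. Contracting the other tree links, and reducing the joining paths to single links, then gives $F_1$.

An *ear* of a subgraph is a directed path that meets it only at its two ends.

(i) Splitting $G$ in series, we may assume that no inner node lies on all paths. Suppose that $G$ is not series-parallel and that none of the minors occurs. We show that $G$ is a ladder.

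First, $G$ contains a subdivided Wheatstone network with terminals $s,t$. Take one with terminals $s',t'$, and add paths from $s$ to $s'$ and from $t'$ to $t$. If $s'\ne s$, a path avoiding $s'$ yields an ear from a node $a$ before $s'$ to a node $b$ after $s'$. If $b$ is $t'$ or follows it, we obtain $F_1$.

Otherwise there is a subdivided Wheatstone network with terminals $a,t'$. Its two inner branch nodes are $s',b$ when $b$ lies on an outer route, and $v,b$ when $b$ lies inside the bridge $vw$. Repeating this step, and then its reverse, proves the claim.

We now add ears one at a time until $G$ is reached. It suffices to show that a ladder $B$ in normal form remains a ladder after adding an ear from $a$ to $b$. Whenever a minor is formed below, we keep one path in each rung needed, chosen through $a$ or $b$ where applicable.

1. *$b\in U$.* The paths $U,V$ and the rungs $0,n-1,n$ form a subdivided Wheatstone network in which $U$ plays the role of $sv$. Prolong the ear backwards until it meets this subgraph, at $a'$. By acyclicity, $a'$ precedes $b$ on $U$ or lies inside the subdivided link $sw$. Contracting from $s$ to $a'$ and from $b$ to $u_n$ gives $F_2$. So this case does not occur and, by reversal, neither does $a\in V$.

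2. *$a$ and $b$ lie in the same rung.* If the enlarged rung is series-parallel, we have a ladder. Otherwise it contains a subdivided Wheatstone network. Keeping one other rung and contracting $U$ and $V$ gives $F_1$.

3. *$a\in U$ and $b\in V$.* Compare the new route with each route $j$. Suppose that one of the two contains links $e\in U$ and $e'\in V$ that the other avoids. Route $0$ contains $e'$ but not $e$, and route $n$ contains $e$ but not $e'$, so these links cross. If there is no such $j$, the ear fits into the order of the rungs as a new rung.

4. *$a$ is an inner node of $H_j$ and $b\notin H_j$.* Up to reversal, this is the only remaining case. Let $e$ be the link entering $a$ on route $j$. Among the chosen routes, only route $j$ and the new route contain $e$. It crosses a link $e'$ in each of the following situations.

   - If $b$ is an inner node of another rung, take the link leaving $b$. A third rung supplies the route containing neither link.
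   - If $b\in V$ and $j<n$, take a link of $V$ between $b$ and $v_j$. Use route $n$ and one of routes $0,1$ other than $j$.
   - If $j=n$ and $b$ precedes $v_{n-1}$ on $V$, take the link leaving $b$ and use routes $0$ and $n-1$.

   There remains $j=n$ with $b\in V_n$, $b\neq t$. Let $\Pi$ be the chosen path of $H_n$. Prolong $U$ along $\Pi$ to $a$, and take the ear and the rest of $\Pi$ as the last two rungs of a ladder $B'$. If $H_n$ has no ear of $\Pi$ starting before $a$, then $H_n$ is a path to $a$ followed by a series-parallel network, and we have a ladder.

   Otherwise consider such a second ear. If it ends at or before $a$, case 1 applied to $B'$ gives $F_2$. If it ends after $a$, contract the rest of $\Pi$ so that it ends at $t$. Case 3 applied to $B'$ then gives $F_1$.

(ii) By (i), it suffices to consider a ladder whose normal form has $n\ge3$. Keep one path in each of the rungs $0,1,2,n$. Keep one link of $U_1$, one of $V_n$ and one of $U_2\cup V_2$, and contract the rest of $U$ and $V$. This gives $F_3$ or its reverse. □

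We also need three properties of rungs. A *signed flow* satisfies flow conservation but may have negative components.

**Lemma 1** *Let $H$ be series-parallel.*

*(i) A signed flow of positive value is positive on all links of some path.*

*(ii) In a mixed equilibrium with one group user and arbitrary demands, every path used by the individuals is $m^1$-shortest.*

*(iii) For affine costs with positive slopes, the Wardrop flow $w(D)$ is nondecreasing in the demand $D$. The equilibrium distance $\lambda_H(D)$ is increasing, concave and piecewise linear, and it coincides with that of a network of parallel affine links with positive slopes.*

Proof. We argue by induction. Single links and series compositions are immediate, so consider a parallel composition.

For (i), one branch has positive value.

For (ii), the path is $m^1$-shortest in its own branch. If the group user enters that branch, we are done. Otherwise its $m^1$-length equals its $m^0$-length, which is minimal, and $m^0\le m^1$.

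For (iii), the inverses of the distance functions of the branches, extended by zero, are convex and nondecreasing, and they add. This gives the monotonicity and the shape of $\lambda_H$. Any such inverse has the form $\sum_k(z-b_k)^+/a_k$, which is realized by parallel links with costs $a_kz+b_k$. □

## 4 The price of collusion

Throughout this section $d=f-g$.

**Theorem 3** *For affine costs, on any network and with any number of group users, $C(g)\le\frac{17}{16}C(f)$.*

Proof. Write $x^i=\alpha_iu^i$, omitting empty classes. Put $\ell(v)=c(g)\cdot v$ and $\ell^*(v)=c(f)\cdot v=\ell(v)+\langle d,v\rangle$. Let $A$ be the set of classes with $\ell(u^i)>\ell(f)$. By (1), $0\notin A$. Set

$$\alpha=\sum_{i\in A}\alpha_i,\qquad\xi=\sum_{i\in A}\alpha_i(f-u^i),\qquad\zeta=\sum_{i\notin A}\alpha_i(f-u^i),$$

so that $d=\xi+\zeta$.

For $i\in A$, condition (1) gives

$$0<\ell(u^i-f)\le\alpha_i\langle u^i,f-u^i\rangle\le\alpha\langle u^i,f-u^i\rangle .$$

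Multiply by $\alpha_i$, sum over $A$, and use the concavity of $u\mapsto\langle u,f-u\rangle$. This yields $0\le-\ell(\xi)\le\alpha\langle f,\xi\rangle-|\xi|^2$. In particular $\langle f,\xi\rangle\ge0$, so with $\eta=(\alpha-\frac12)^+$ we have

$$-\ell(\xi)\le(\tfrac12+\eta)\langle f,\xi\rangle-|\xi|^2.\tag{2}$$

The definition of $A$ and the Wardrop condition for $f$ give $\ell^*(\zeta)\le0\le\ell(\zeta)$. Therefore $E:=-\langle d,\zeta\rangle$ satisfies $E\ge-\ell^*(\zeta)\ge0$. Moreover $\zeta\le(1-\alpha)f$ componentwise, $\eta(1-\alpha)\le\frac1{16}$ and $\eta\le\frac12$. Hence

$$-\eta\langle f,\zeta\rangle=-\eta\,\ell^*(\zeta)+\eta\,b\cdot\zeta\le4(1-\eta)E+\tfrac1{16}\,b\cdot f.\tag{3}$$

Put $h=\xi-f/4$. Using $\ell(\zeta)\geq0$, (2), (3) and $E=\langle d,\xi\rangle-|d|^2$, we obtain

$$\begin{aligned}C(g)-C(f)&=-\ell(d)-\langle f,d\rangle\\&\le\tfrac1{16}|f|^2-|h|^2-(1-\eta)\langle f,d\rangle-\eta\langle f,\zeta\rangle\\&\le\tfrac1{16}C(f)-|h|^2+4(1-\eta)\big(\langle d,h\rangle-|d|^2\big).\end{aligned}$$

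Since $4(\langle d,h\rangle-|d|^2)\le|h|^2$, the result follows. □

**Remark 3** The proof uses only that $K$ is a convex set of nonnegative vectors. It therefore covers several origin-destination pairs, provided that each class holds the same share of every pair's demand.

**Theorem 4** *For affine costs on a chain of ladders, with any number of group users, $C(g)\le C(f)$.*

Proof. It suffices to treat one ladder with at least one group user. By Remark 1, we may assume that all slopes are positive.

*Step 1: each rung can be replaced by parallel links.* We express the equilibrium inside a rung $H$ through nested flows, an idea found in [10]. Let $X_i$ be the amount of class $i$ crossing $H$, with the group users numbered so that $X_1\ge\dots\ge X_N$. Put

$$D_k=X_0+(k+1)X_k+\sum_{l>k}X_l\quad(1\le k\le N),\qquad D_{N+1}=X_0,$$

and $w_k=w(D_k)$. By Lemma 1(iii), $w_1\ge\dots\ge w_{N+1}$. The flows

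$$x^0=w_{N+1},\qquad x^i=\sum_{k=i}^N\frac{w_k-w_{k+1}}{k+1}$$

are nonnegative and have values $X_0$ and $X_i$. Their sum $g$ satisfies

$$g+x^i=\frac{w_i}{i}+\sum_{k<i}\frac{w_k}{k(k+1)}\qquad(1\le i\le N),$$

and the same convex combination with $i=N+1$ equals $g$.

Thus each class perceives a convex combination of vectors $c(w_k)$, and the paths it uses are shortest for each vector in that combination. These flows are therefore the equilibrium in $H$. Some path is shortest for every $c(w(D))$, so the distance across $H$ for each class, even an absent one, is the corresponding combination of the numbers $\lambda_H(D_k)$.

The total cost in $H$ is also determined by $\lambda_H$ and the $X_i$. Indeed, for $D'\le D$,

$$c(w(D))\cdot w(D')=D'\lambda_H(D),\qquad c(w(D'))\cdot w(D)=D'\lambda_H(D)+b\cdot\big(w(D)-w(D')\big).$$

Moreover $b\cdot w(D)=2\int_0^D\lambda_H-D\lambda_H(D)$, because $\int_0^D\lambda_H=b\cdot w(D)+\frac12|w(D)|^2$. Replacing $H$ by the parallel links of Lemma 1(iii) thus changes neither $C(g)$ nor $C(f)$.

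*Step 2: a least-element problem.* Every path now has a link of its own, and we identify flows with vectors indexed by paths. The matrix $Q$ of $\langle\cdot,\cdot\rangle$ is positive definite. Put

$$\omega=\frac{Q^{-1}\mathbf 1}{\mathbf 1\cdot Q^{-1}\mathbf 1},\qquad L=Q^{-1}-\omega\,\mathbf 1^TQ^{-1}.$$

Then $v=(\mathbf 1\cdot v)\omega+LQv$ for all $v$. The matrix $L$ is symmetric and positive semidefinite, and its kernel is spanned by $\mathbf 1$. The vectors $Q\omega$ and $QL\chi-\chi$ are multiples of $\mathbf 1$.

The off-diagonal entries of $L$ are nonpositive. To see this, form a resistor tree with one node per rung. Join nodes $i-1$ and $i$ by a resistance equal to the sum of the slopes on $U_i\cup V_i$. Attach to node $j$ one leaf for each link of $H_j$, with that link's slope as resistance.

If $\mathbf 1\cdot v=0$, the flows on $U_i$ and $V_i$ are opposite, so $|v|^2$ is the energy of the currents $v$ injected at the leaves. The vector $L\chi$ minimizes $\frac12|v|^2-\chi\cdot v$ among such $v$, so it gives the currents produced by the leaf potentials $\chi$. The sign claim follows from the maximum principle.

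Let $R$ be the set of paths $P$ with $f_P=0$. For $\mathbf 1\cdot q\ge0$, define

$$S(q)=\{\chi:\ \chi_P\ge0\text{ for }P\notin R,\ \ q+L\chi\ge0\}.$$

This closed set is nonempty, since $L$ has range $\mathbf 1^\perp$ and constants may be added to $\chi$. It is closed under componentwise minima, by the signs of $L$. It is bounded below, since the proper principal submatrix $L_{RR}$ has a nonnegative inverse. Thus it has a least element $\chi(q)$ (compare [6]).

Each component of $\chi(q)$ is positively homogeneous, subadditive and nonincreasing in $q$. By minimality, $(q+L\chi(q))_P=0$ whenever $P\in R$ or $\chi_P(q)>0$. Hence $\chi(q)$ attains

$$\Theta(q)=\min\{\tfrac12\chi\cdot L\chi+q\cdot\chi:\ \chi_P\ge0\text{ for }P\notin R\}.$$

On the half-space $\mathbf 1\cdot q>0$ this minimizer is unique. Its components are convex and therefore continuous there, so the concave function $\Theta$ has gradient $\chi(q)$.

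*Step 3: use of the equilibrium conditions.* Write the path costs at $f$ as $\lambda^*\mathbf 1+\rho$, where $\rho\ge0$ vanishes outside $R$. The path costs at $g$ are then $\lambda^*\mathbf 1+\rho-Qd$. Let $\sigma^i_P\ge0$ be the excess of the $m^i$-length of $P$ over the minimum. Applying $L$ gives

$$x^i=d+\alpha_i\omega+L(\sigma^i-\rho)\quad(i\ge1),\qquad0=d+L(\sigma^0-\rho).\tag{4}$$

Let $\alpha$ be the largest share of a group user. If $d_P<0$, some class uses $P$, and (4) shows that

$$\chi_P(d+\kappa\omega)\le0\quad\text{for some }\kappa=\kappa_P\in[0,\alpha].\tag{5}$$

Set $q=d+\alpha\omega$, $\hat\chi=\chi(q)$ and $T=\{P:d_P<0<\hat\chi_P\}$. Add the constraints $\chi_P\le0$, $P\in T$, to the program defining $\Theta(q)$. This quadratic program is feasible and bounded below. Let $\chi^*$ solve it, and let $\nu\ge0$ be the multipliers of the new constraints, extended by zero. Then $\chi^*=\chi(q+\nu)\le\hat\chi$, and $\chi^*_P=0$ whenever $\nu_P>0$.

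Fix $P$ with $\nu_P>0$. Then $\kappa<\alpha$ in (5), and $\chi_P(q+\theta\nu)\ge0$ for $\theta\in[0,1]$. For small $\tau>0$, write

$$q+\tau d=\Big(1-\frac{\tau\kappa}{\alpha-\kappa}\Big)q+\frac{\tau\alpha}{\alpha-\kappa}(d+\kappa\omega).$$

Monotonicity, subadditivity, homogeneity and (5) give $\chi_P(q+\tau d+\theta\nu)\le\chi_P(q+\theta\nu)$. Multiplying by $\nu_P$, summing over $P$ and integrating in $\theta$, we get

$$\Theta(q+\tau d+\nu)-\Theta(q+\tau d)\le\Theta(q+\nu)-\Theta(q).$$

Differentiation at $\tau=0$ yields $d\cdot\hat\chi\ge d\cdot\chi^*$.

Let $x$ and $\sigma$ belong to a group user of share $\alpha$. We have $\chi^*_P\le0$ whenever $d_P<0$. Outside $R$ we also have $\chi^*_P\ge0$, and so $d_P\chi^*_P\ge0$. On $R$ we have $d_P=-g_P\le-x_P$. Therefore

$$d\cdot\hat\chi\ge d\cdot\chi^*\ge-\sum_{P\in R}x_P\chi^*_P\ge-\sum_{P\in R}x_P\hat\chi_P.\tag{6}$$

*Step 4: conclusion.* The vector $\hat x=q+L\hat\chi$ is a nonnegative flow of value $\alpha$. It vanishes on $R$, and $\hat x\cdot\hat\chi=0=x\cdot\sigma$. By (4) and (6),

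$$|x-\hat x|^2=(x-\hat x)\cdot(\sigma-\rho-\hat\chi)\le-\rho\cdot x+d\cdot\hat\chi .$$

Also $\langle d,\hat x\rangle=|d|^2+d\cdot\hat\chi$. With $\ell$ as in the preceding proof, it follows that

$$\alpha\lambda^*-\ell(x)=\langle d,x\rangle-\rho\cdot x\ge|d|^2+\langle d,x-\hat x\rangle+|x-\hat x|^2\ge0 .$$

So $u=x/\alpha$ satisfies $\ell(u)\le\lambda^*$. For any other group user, a weighted sum of the two conditions (1) gives

$$(\alpha-\alpha_i)\,\ell(u-u^i)\ge\alpha\alpha_i|u-u^i|^2,$$

whence $\ell(u^i)\le\ell(u)$. The individuals use shortest paths. Every class thus has average cost at most $\lambda^*$. □

We now turn to convex costs and one group user of share $\alpha>0$. We write $x=x^1$, $y=x^0$ and $m=m^1$. The group user's cost is $J=c(g)\cdot x$. The shortest path lengths for $c(g)$ and for $m$ are $\lambda$ and $\Lambda$, so that $C(g)=J+(1-\alpha)\lambda$.

On a ladder, let $\Lambda+r_j$ be the least $m$-length of a path through $H_j$, and let $v(H_j)$ be the amount of a flow $v$ crossing $H_j$. Lemma 1(ii), applied in each rung, gives

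$$m\cdot v\ge\Lambda+\sum_jr_j\,v(H_j)\quad\forall v\in K,\qquad\text{with equality for }v=g.\tag{7}$$

**Theorem 5** *For convex costs on a chain of ladders, with one group user, $\lambda\le J/\alpha\le\lambda^*$. In particular $C(g)\le C(f)$.*

Proof. The first inequality is clear, and it suffices to prove the second on one ladder. From $c(f)\cdot y\ge(1-\alpha)\lambda^*$ and convexity,

$$\alpha\lambda^*-c(f)\cdot d\ \ge\ c(f)\cdot x\ \ge\ J+(m-c(g))\cdot d .$$

Since $(c(f)-c(g))\cdot d\ge0$, relation (7) gives

$$\alpha\lambda^*-J\ge m\cdot d\ge\sum_jr_j\,d(H_j).$$

It remains to find a Wardrop equilibrium with $d(H_k)\ge0$ for every rung $H_k$ that the group user avoids.

We prove this property for the Wardrop equilibrium of the strictly increasing costs $c_e(z)+\varepsilon(z-g_e)$, and then take a limit point as $\varepsilon\to0$. These costs have the same values at $g$ as the original ones. For the rest of the proof, $c$, $f$, $d$ and $\lambda^*$ refer to them.

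Let $\beta_j$ be the sum of $c_e(f_e)-c_e(g_e)$ over the links of $U\cup V$ on route $j$. Put $D_i=\sum_{j\ge i}d(H_j)$, so that $D_0=D_{n+1}=0$. The signed flow $d$ equals $D_i$ on $U_i$ and $-D_i$ on $V_i$.

Suppose that $d(H_k)<0$. By Lemma 1(i), $f<g$ along some path of $H_k$. The individuals use the corresponding route, and hence $\lambda^*<\lambda+\beta_k$.

Either $D_{k+1}>0$ or $D_k<0$, and by reversal we may assume the former. Let $j>k$ be the first index with $D_{j+1}\le0$. Then $\beta_j\ge\beta_k$ and $d(H_j)>0$. Along some path of $H_j$ we have $f>g$, and $f$ uses the corresponding route. This gives $\lambda^*>\lambda+\beta_j$, a contradiction. □

**Theorem 6** *Let $G$ be acyclic.*

*(i) For affine costs and any number of group users, the price of collusion of $G$ is $1$ if $G$ is a chain of ladders, and $17/16$ otherwise.*

*(ii) For convex costs and one group user, it is $1$ if $G$ is a chain of ladders, and infinite otherwise. In the latter case, for each integer $p\ge1$ there are polynomial costs of degree at most $p$ and a mixed equilibrium with*

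$$C(g)=\Big(1+\frac p{16}\Big)\lambda^*,\qquad\frac J\alpha=\Big(1+\frac p{12}\Big)\lambda^*.$$

Proof. The upper bounds are Theorems 3–5, and constant costs give the ratio 1. Example 1 in Section 6 attains the displayed values on $F_1$ and $F_2$. By Theorem 2(i) it transfers to $G$, on giving cost zero to contracted links and a large constant cost to deleted links. □

## 5 A monotonicity result

We keep one group user and let its share vary. For $\varepsilon>0$, consider the open cones

$$\mathcal N=\{(\xi,\eta):\xi>0,\ (1+\varepsilon)\xi+\eta>0\},\qquad\mathcal W=\{(\xi,\eta):\eta>0,\ \xi+\eta>0\}.$$

The four cones $\pm\mathcal N,\pm\mathcal W$ cover $\mathbb R^2\setminus\{0\}$.

A pair of signed flows assigns a vector of $\mathbb R^2$ to each link. Traverse a cycle of the underlying undirected graph, changing the sign of this vector on links taken backwards. The cycle is *coherent* if the resulting vectors all lie in $\mathcal N$ or all lie in $\mathcal W$. The next lemma is a variant, with open cones, of the agreeing-cycle argument of [2].

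**Lemma 2** *Suppose that a pair of signed flows on a series-parallel network has no coherent cycle. If its value lies in one of the four cones, then some path has all its link vectors in that cone. If its value is zero, both flows vanish.*

Proof. Only parallel composition needs an argument. By induction, the values $z_1,z_2$ of the branches cannot lie in opposite cones. Thus $z_1+z_2=0$ forces $z_1=z_2=0$.

Suppose that $z_1+z_2\in\mathcal W$ and that neither term lies in $\mathcal W$. One term, say $z_1$, has $\eta_1>0$, and so $\xi_1+\eta_1\le0$. Then $\xi_2+\eta_2>0$ and $\eta_2\le0$. This gives $z_1\in-\mathcal N$ and $z_2\in\mathcal N$, which is excluded.

Similarly, suppose that $z_1+z_2\in\mathcal N$ and that neither term lies in $\mathcal N$. We may assume $\xi_1>0\ge(1+\varepsilon)\xi_1+\eta_1$, and then $(1+\varepsilon)\xi_2+\eta_2>0\ge\xi_2$. This gives $z_1\in-\mathcal W$ and $z_2\in\mathcal W$. The negative cones follow by a change of sign. □

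**Theorem 7** *Let $G$ be acyclic, with one group user of share $\alpha$.*

*(i) If $G$ is a chain of ladders with at most three rungs each, then for all strictly increasing convex costs the equilibrium link flows are unique, and $\lambda$, $J/\alpha$ and $C(g)$ are nonincreasing in $\alpha$.*

*(ii) Otherwise there are strictly increasing convex costs and a smooth family of equilibria along which $C(g)$ increases strictly with $\alpha$.*

Proof. (i) It suffices to treat one ladder. It is either series-parallel, or a Wheatstone network whose links $sw,vw,vt$ have been replaced by rungs $H_0,H_1,H_2$. Here we merge each of the paths $U_1,V_2$ into one link, $sv$ or $wt$. Reversing these two links gives a series-parallel network from $v$ to $w$. In both cases, Lemma 2 shows that every nonzero pair of circulations has a coherent cycle.

Assume first that the costs are $C^2$ with $c_e'>0$ on $[0,1]$. Choose $\varepsilon$ so that $\varepsilon\max(c'_e+c''_e)<\min c'_e$ for every $e$.

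*Step 1: Lipschitz dependence.* Let $\Delta$ denote the difference between two equilibria, possibly for different shares. If $(\Delta x_e,\Delta y_e)\in\mathcal N$, then $\Delta m_e>0$ by the choice of $\varepsilon$. The reduced cost conditions then show that $\Delta\pi^1$ increases strictly along $e$. It decreases strictly if the vector lies in $-\mathcal N$. The same holds for $\pm\mathcal W$ and $\Delta\pi^0$. Hence $(\Delta x,\Delta y)$ has no coherent cycle.

It follows that $\|(\Delta x,\Delta y)\|\le M|\Delta\alpha|$ for some constant $M$. Otherwise a sequence of normalized differences would converge to a nonzero pair of circulations. Since the cones are open, a coherent cycle of the limit would be coherent for some term of the sequence.

The equilibrium is therefore unique and Lipschitz in $\alpha$. Fix $\alpha\in(0,1)$ at which the flows and distances are differentiable, and denote derivatives by dots. A flow or reduced cost that vanishes at $\alpha$ has zero derivative there. As above, $(\dot x,\dot y)$ has no coherent cycle.

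Freeze $m$, $\Lambda$ and $r_j$ in (7), and let $v$ be the total flow at a nearby share. The gap in (7) is minimal at $\alpha$, so $m\cdot\dot g=\sum_jr_j\dot g(H_j)$. In the same way $c(g)\cdot\dot y=-\lambda$. Consequently

$$\dot J=m\cdot\dot g-c(g)\cdot\dot y=\lambda+\sum_jr_j\,\dot g(H_j).\tag{8}$$

We show that $\dot\lambda\le0$ and $\dot J\le\lambda$, distinguishing two cases.

*Step 2: $r_j=0$ for every rung carrying flow.* Then $\dot J=\lambda$. Every loaded link lies on an $m$-shortest path, so on these links $\dot m$ is a difference of the potentials $\dot\pi^1$. Hence $\dot m\cdot\dot g=0$. Likewise $\sum_ec_e'\dot g_e\dot y_e=-\dot\lambda$. Since $\dot m_e=(2c_e'+x_ec_e'')\dot g_e-c_e'\dot y_e$, we get

$$\dot\lambda=-\sum_e(2c_e'+x_ec_e'')\,\dot g_e^2\le0 .$$

*Step 3: some rung $H_j$ carrying flow has $r_j>0$.* Only individuals use $H_j$. The group user must then use rungs on both sides of it. Indeed, suppose that its last rung is $H_i$ with $i<j$. Between $u_i$ and $v_j$, the individuals' route through $H_j$ is $c(g)$-shortest and carries no group flow. It is therefore $m$-shortest, and $r_j\le r_i=0$. The other side is symmetric. Thus $j=1$ and $r_0=r_2=0$.

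Put $\xi_j=\dot x(H_j)$ and $\gamma_j=\dot g(H_j)$. Then $\xi_1=0$, $\xi_0+\xi_2=1$ and $\gamma_0+\gamma_1+\gamma_2=0$. The pair $(\dot x_e,\dot g_e)$ equals $(\xi_2,-\gamma_0)$ on $sv$ and $(\xi_0,-\gamma_2)$ on $wt$. We claim that

$$\gamma_2<0\ \text{ and }\ \dot\pi^0_t>\dot\pi^0_v\quad\Longrightarrow\quad\xi_2<0\ \text{ and }\ \gamma_0<0.\tag{9}$$

By Lemma 2, the value of $(\dot x,\dot y)$ on $H_2$ cannot lie in $-\mathcal W$. Hence $\xi_2\le\gamma_2<0$, and this value lies in $-\mathcal N$. Suppose that $\gamma_0\ge0$. Then the vector on $sv$ also lies in $-\mathcal N$, so $\dot\Lambda<0$. But the values on $H_0$ and $wt$ lie in $\mathcal N$, so $\dot\Lambda>0$. This proves (9).

By reversal, $\gamma_0<0$ and $\dot\pi^0_w>0$ imply $\xi_0<0$ and $\gamma_2<0$.

Suppose now that $\gamma_1>0$. Lemma 2 gives $\dot\pi^0_w>\dot\pi^0_v$. One of $\gamma_0,\gamma_2$ is negative, say $\gamma_2$. Then the cost of $wt$ increases, and (9) gives $\xi_2<0$ and $\gamma_0<0$. So the cost of $sv$ increases too, and the reversed implication gives $\xi_0<0$. This contradicts $\xi_0+\xi_2=1$. Hence $\gamma_1\le0$, and $\dot J\le\lambda$ by (8).

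Lemma 2 now gives $\dot\pi^0_w\le\dot\pi^0_v$. If $\dot\lambda>0$, the cost of $sv$ or of $wt$ must increase, say that of $wt$. Then $\gamma_2<0<\gamma_0$, so $\dot\pi^0_v<0<\dot\pi^0_t$, contradicting (9). Thus $\dot\lambda\le0$.

*Step 4: conclusion.* Almost everywhere, $\dot\lambda\le0$ and $\dot J\le\lambda\le J/\alpha$. Therefore $J/\alpha$ is nonincreasing, and

$$\dot C=\dot J-\lambda+(1-\alpha)\dot\lambda\le0 .$$

Finally, let the costs be only strictly increasing, convex and $C^1$. Given two equilibria for the same share, choose $\varepsilon$ so small that $\pm(\Delta x_e,\Delta y_e)\in\mathcal N$ implies $\pm\Delta g_e\ge0$. Since $c'_e>0$ at positive loads, the argument of Step 1 excludes coherent cycles, and the two equilibria coincide.

Now approximate each cost in $C^1[0,1]$ by its $k$-th Bernstein polynomial plus $z/k$. These costs satisfy the earlier assumptions. By compactness and uniqueness their equilibria converge, and monotonicity passes to the limit.

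(ii) Examples 1 and 2 give, on each of $F_1,F_2,F_3$, an equilibrium with three properties. For each class, the paths to which it assigns no flow are strictly long. The equilibrium equations on the remaining paths have a nonsingular Jacobian. Finally, $\dot C>0$.

Transfer the example to $G$ by Theorem 2(ii), as in the proof of Theorem 6, and add $\delta z$ to every link cost. By the implicit function theorem, the three properties persist for small $\delta>0$. □

## 6 Numerical examples

**Example 1.** This example follows the mechanism of those in [4, 5]: the individuals occupy the space that the group user vacates.

On $F_1$, give $sv$ and $wt$ the cost $\frac12(2z)^p$. Give $sw$ and $vt$ the cost $\frac12$, $vw$ the cost $0$, and $st$ the cost $1+p/4$. The Wardrop equilibrium splits the demand equally between $svt$ and $swt$, so $\lambda^*=1$. For $\frac12\le\alpha\le\frac34$, the following profile is a mixed equilibrium.

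| path | group flow | individual flow | cost | $m$-length |
|---|---|---|---|---|
| $svt$ | $1/4$ | $3/4-\alpha$ | $1$ | $1+p/4$ |
| $swt$ | $1/4$ | $3/4-\alpha$ | $1$ | $1+p/4$ |
| $svwt$ | $0$ | $\alpha-1/2$ | $1$ | $1+p/2$ |
| $st$ | $\alpha-1/2$ | $0$ | $1+p/4$ | $1+p/4$ |

Its total cost is $1+(\alpha-\frac12)p/4$. At $\alpha=\frac34$ we obtain $C(g)=1+p/16$ and $J/\alpha=1+p/12$.

On $F_2$, give the second link $sv$ the cost $\frac12+p/4$. Followed by $vt$, it plays the role of $st$. Followed by $vw,wt$, it is strictly long for both classes. The same table therefore applies.

For $p=1$ and $\frac12<\alpha<\frac34$, the equilibrium equations are linear and nonsingular. The individuals' indifference conditions fix the two congestible loads at $\frac12$. The group user's conditions fix its part of each at $\frac14$, and the demands determine the rest.

**Example 2.** We use $F_3$ with total demand 10, which can be rescaled to 1. The links $U_1,V_2,V_3$ have costs $z,z,3z$. The four rungs have costs

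$$10,\qquad0,\qquad4+\frac{\exp(46(z-2))-1}{46},\qquad35 .$$

When the group user holds 8 units, the following profile is an equilibrium.

| route | group flow | individual flow | cost | $m$-length | marginal total cost |
|---|---|---|---|---|---|
| 0 | 3 | 0 | 32 | 47 | 54 |
| 1 | 0 | 1 | 29 | 49 | 58 |
| 2 | 1 | 1 | 29 | 47 | 56 |
| 3 | 4 | 0 | 42 | 47 | 49 |

Let $\gamma_j$ be the derivative of the total flow on route $j$ as demand passes from the individuals to the group user. The derivative of $m$ on $H_2$ is $\mu=47\gamma_2+1-\gamma_0-\gamma_3$. The linearized equilibrium equations are

$$\sum_j\gamma_j=0,\qquad\gamma_0+\gamma_1=\gamma_2,\qquad2\gamma_0+\gamma_1=1-2\gamma_0+\mu,\qquad\mu+3(1-2\gamma_3)=0 .$$

Their unique solution is $\gamma=\frac1{14}(-5,4,-1,2)$. Hence

$$\dot C=\frac{-5\cdot54+4\cdot58-56+2\cdot49}{14}=\frac27>0 .$$

Here the growth of the group user raises the total cost, although by Theorem 5 that cost never exceeds its Wardrop value.

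## 7 Conclusions

For acyclic networks with one origin-destination pair, chains of ladders are exactly the networks on which market power cannot raise the total cost. We proved this for affine costs with any number of group users, and for convex costs with one group user. Outside this class, the worst factor is 17/16 for affine costs and unbounded for convex costs. With one group user and strictly increasing convex costs, monotonicity in the market share is guaranteed on the smaller class with at most three rungs per ladder.

Three questions are not settled here. The first is whether Theorem 4 extends to nonlinear convex costs with several group users. The second is the exact price of collusion for polynomials of degree $p\ge2$, for which we proved only the lower bound $1+p/16$. The third is the corresponding classification for networks with directed cycles or several origin-destination pairs.
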